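\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title{The oracle complexity of Plug-and-Play with proximal denoiser:
what a fixed stepsize costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The oracle complexity of Plug-and-Play with proximal denoiser}
\institute{}
\maketitle

\begin{abstract}
This paper determines the worst-case cost of Plug-and-Play (PnP) restoration with a
proximal denoiser. Such a denoiser gives the proximal operator of a weakly convex
regularizer $\phi$ at stepsize one and at no other. This rigidity first led to
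restrictions on the weight $\lambda$ in the objective $\lambda f+\phi$, and later to
schemes that converge for all $\lambda$, but the best possible speed was unknown.
For $L_f$-smooth $f$, convex or not, and every $\lambda\ge 2/L_f$, we find up to
absolute constants the minimax numbers of denoiser calls and of gradient calls needed
to reach an $\eps$-stationary point for small $\eps$. One algorithm attains both
numbers, and the lower bounds hold for randomized algorithms. With a convex data term
and a gradient-step denoiser, the fixed stepsize costs nothing. With a nonconvex data
term and a general proximal denoiser, it raises the number of denoiser calls from
order $\lambda$ to order $\lambda^{3/2}$. A denoiser with Lipschitz constant
$\beta\ge2$ costs a further factor $\sqrt\beta$.
\end{abstract}

\section{Introduction}

We study the cost of Plug-and-Play methods for inverse problems written as
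\begin{equation}\label{eq:pb}
\min_{x\in\R^n}F(x):=\lambda f(x)+\phi(x).
\end{equation}
The data-fidelity term $f$ has an $L_f$-Lipschitz gradient and is $\ell_f$-weakly
convex, with $0\le\ell_f\le L_f$. Gaussian noise leads to
$f(x)=\frac12\norm{Ax-y}^2$ and $\ell_f=0$, while Cauchy noise leads to a nonconvex
$f$. The regularizer $\phi$ is $M$-weakly convex and is known only through a
denoiser. Mildly degraded images call for a large weight $\lambda$. The task is to
find an \emph{$\eps$-stationary point}, that is, a point at which $F$ has a
subgradient of norm at most $\eps$, from a starting point with optimality gap at most
$\Delta$.

\subsection{Proximal algorithms}
When $\prox_{t\phi}$ is available for all stepsizes $t$, the complexity of this task
is well understood. For an objective that is $m$-weakly convex and has an $L$-smooth
part, proximal point methods with an accelerated inner solver take about
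$\sqrt{Lm}\,\Delta/\eps^2$ steps~\cite{CDHS18,KMM}. Lower bounds are known for smooth
objectives~\cite{CDHS,ZG}. For convex problems, sliding methods give each term of a
sum its own count of oracle calls~\cite{Lan,LO,KB}. The proximal methods in this list
choose their stepsize from the curvature of the problem.

\subsection{Plug-and-Play algorithms}
PnP methods~\cite{VBW} put a denoiser $D$ in place of the proximal operator. Hurault,
Leclaire and Papadakis~\cite{HLPa,HLPb} trained denoisers $D=\id-\nabla g$ that are
exactly of the form $\prox_\phi$, so that PnP targets the stationary points
of~\eqref{eq:pb}. The network, however, does not provide $\prox_{t\phi}$ for $t\ne1$.

With the stepsize fixed to one, Proximal Gradient Descent (PGD) converges if
$\lambda L_f<1$~\cite{HLPb}. Hurault, Chambolle, Leclaire and Papadakis~\cite{HCLP}
proposed to redesign the optimization scheme around this constraint. They extended the
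range of PGD to $\lambda L_f+M<2$, and their relaxed scheme $\alpha$PGD reaches
$\lambda L_fM<1$ for convex $f$. Several later methods allow any $\lambda$.
Douglas--Rachford splitting does so under a further condition on the
denoiser~\cite{HCLPj}. Parenti, Bonettini and Prato~\cite{PBP} approximate the missing
proximal operators by an inner loop; see also~\cite{PP}. Tapia-Riera, Castera and
Papadakis~\cite{TCP} use a Chambolle--Pock scheme with a relaxation parameter of order
$1/\lambda$, and observe that it slows down as $\lambda$ grows.

Convergence is thus no longer the obstacle. The question that remains behind
\cite{HCLP} is whether the missing stepsizes are an intrinsic loss, and how large that
loss is. To our knowledge, the literature has neither an optimal algorithm nor a
matching lower bound for this problem.

\subsection{Contributions and outline}
We answer this question for all $\lambda L_f\ge2$. If $\phi$ is only assumed
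$M$-weakly convex, the minimax number of denoiser calls is, for small $\eps$, of order
\begin{equation}\label{eq:main}
\underbrace{\sqrt{\lambda L_f\,(M+\lambda\ell_f)}\;\frac{\Delta}{\eps^2}}
_{\text{cost with adjustable stepsizes}}
\;\times\;
\underbrace{\sqrt{\frac{1+\lambda\ell_f}{1-M}}}_{\text{price of the fixed stepsize}}.
\end{equation}
The first factor is also the minimax number of gradient calls. Our theorems include
the smoothness of $\phi$ as a fourth parameter, so they are also tight for
gradient-step denoisers.

In Section~\ref{sec:den}, we describe the class of denoisers and the quantities that
govern the complexity.

In Section~\ref{sec:alg}, we give an algorithm that attains both optimal counts at
once, with no logarithm in the leading term (Theorem~\ref{thm:upper}). Its outer loop
is an inexact proximal point method as in~\cite{CDHS18,KMM}. Its inner loop is a
Peaceman--Rachford iteration~\cite{LM} in which the missing stepsize is emulated, using
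the extrapolation of~\cite{Guler,Tseng,LZ} and the sliding idea of~\cite{Lan,LO}. The
closest earlier inner solver is that of Kovalev and Borodich~\cite{KB}, which applies
to our convex subproblems in part of the parameter range after dualizing $\phi$. Local
acceleration with a related oracle is studied in~\cite{CX}.

In Section~\ref{sec:lower}, we prove the matching lower bounds
(Theorem~\ref{thm:lower}). The proof uses chains and random hidden directions as
in~\cite{CDHS,WS}, the alternating split of~\cite{WS}, and quadratic chains inserted
between nonconvex links as in~\cite{LTZJ,ZYGKH}; see also~\cite{SH}. The new
ingredient, which yields the second factor in~\eqref{eq:main}, is a chain along which
the \emph{denoiser} is local although the regularizer is not.

In Section~\ref{sec:cons}, we apply these results to the usual denoisers. We also show
that $\lambda L_f=1$ is the exact threshold beyond which no algorithm has a guarantee
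that is uniform over all proximal denoisers.

\section{Proximal Denoiser as an Oracle}\label{sec:den}

\subsection{Proximal Denoiser}
A proper lsc function $\chi$ has \emph{curvature in $[a,b]$} if
$\chi-\frac a2\norm{\cdot}^2$ is convex and, when $b<\infty$, $\chi$ is finite and
$\frac b2\norm{\cdot}^2-\chi$ is convex. The next statement is the classical duality
between strong convexity and smoothness; see~\cite{GN,HCLPj} for its use with
denoisers.

\begin{proposition}[Proximal denoisers]\label{prop:den}
Let $0<M<1$ and $M\le B\le\infty$. The map
$\phi\mapsto\psi=(\phi+\frac12\norm{\cdot}^2)^*$ is a bijection from the functions
with curvature in $[-M,B]$ onto those with curvature in
$[\frac1{1+B},\frac1{1-M}]$. Moreover $D:=\prox_\phi=\nabla\psi$.
\end{proposition}

The gradient-step denoisers $\id-\nabla g$, with $\nabla g$ $L_g$-Lipschitz and
$0<L_g<1$, are the case $M=\frac{L_g}{1+L_g}$, $B=\frac{L_g}{1-L_g}$. The
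$\beta$-Lipschitz gradients of convex functions, with $\beta>1$, are the case
$M=1-1/\beta$, $B=\infty$. The second family contains the Gaussian MMSE denoiser of
any compactly supported prior, whose Jacobian is a multiple of the posterior
covariance.

\subsection{Parameters and residual}
We now absorb $\lambda$ into $f$. Thus $F=f+\phi$, and we write $L=\lambda L_f$ and
$\ell=\lambda\ell_f$. A pair $(f,\phi)$ is \emph{admissible} if $f$ has curvature in
$[-\ell,L]$, $\phi$ has curvature in $[-M,B]$, and $F$ is bounded from below. We
assume
\begin{equation}\label{eq:ass}
0<M<1,\qquad M\le B\le\infty,\qquad 0\le\ell\le L,\qquad L\ge2 .
\end{equation}
The algorithm handles smaller $\lambda$ by taking $L=2$. Set
\[
\Lambda=\min(L,B),\qquad \bar\ell=\min(\ell,B),\qquad m=M+\bar\ell\le2\Lambda,
\]
and
\begin{equation}\label{eq:K}
K_0=\sqrt{\Lambda m},\qquad
K_D=K_0\sqrt{\frac{1+\bar\ell}{1-M}},\qquad
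K_f=\sqrt{L(M+\ell)} .
\end{equation}
Note that $\frac{1+\bar\ell}{1-M}=1+\frac m{1-M}$. Stationarity is certified by the
fixed-point residual of PnP-PGD,
\[
R(z):=z-D(z)+\nabla f(D(z))\in\partial F(D(z)).
\]
The map $R$ is $\frac{2L}{1-M}$-Lipschitz. Unless stated otherwise, $O(\cdot)$ and
$\asymp$ hide absolute constants only.

\section{PnP Fixed-step Peaceman--Rachford (PnP-FPR)}\label{sec:alg}

We first solve a convex problem with two proximal operators whose stepsizes are
imposed. We then apply this solver to PnP.

\subsection{Useful inequalities}
Let $G_1,G_2$ be proper lsc convex functions on $\R^n$, and let
$G(x)=G_1(x_1)+G_2(x_2)$ on $(\R^n)^2$. Let $C$ be a symmetric positive definite
$2\times2$ matrix, acting blockwise. For each $q\in(\R^n)^2$, the system
\begin{equation}\label{eq:sys}
u^*\in\partial G(x^*),\qquad x^*+Cu^*=q
\end{equation}
has a unique solution, since it says that $x^*$ minimizes
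$G+\frac12\norm{\cdot-q}^2_{C^{-1}}$. Put
\begin{gather*}
\E(x,u)=G(x)+G^*(u)-\ip xu\ge0,\qquad
|(x,u)|_C^2=\norm x_{C^{-1}}^2+\norm u_C^2,\\
\G_q(x,u)=\E(x,u)+\tfrac12\norm{x+Cu-q}^2_{C^{-1}} .
\end{gather*}

\begin{lemma}[Duality gap]\label{lem:gap}
For all $x,u,q,q'$,
\begin{itemize}
\item[(i)] $\G_q(x,u)=\E(x,u^*)+\E(x^*,u)+\frac12|(x-x^*,u-u^*)|_C^2$;
\item[(ii)] $\G_{q'}(x,u)\le2\G_q(x,u)+\norm{q-q'}^2_{C^{-1}}$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\E(x^*,u^*)=0$, we have
$\E(x,u^*)+\E(x^*,u)=\E(x,u)+\ip{x-x^*}{u-u^*}$. Substituting $q=x^*+Cu^*$ and
expanding the square gives (i). The inequality
$\norm{a+b}^2\le2\norm a^2+2\norm b^2$ gives (ii).\qed
\end{proof}

\subsection{FPR algorithm}
Suppose that $G_i$ is accessible only through $\prox_{\tau_iG_i}$, for an imposed
$\tau_i>0$. Let the eigenvalues of $C$ lie in $[\tau/\kappa,\tau\kappa]$, with
$\kappa\ge1$. The natural stepsize for~\eqref{eq:sys} is $\tau$, and
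$\rho_i=\max(\tau/\tau_i,\tau_i/\tau)$ measures the mismatch. Define
\begin{gather*}
1+r_i=\max\big(1,\sqrt{\rho_i/\kappa}\big),\qquad 1+p_i=\frac{\rho_i}{1+r_i},\qquad
k_i=\lceil1+r_i\rceil,\\
N=\lceil544\kappa\rceil,\qquad \omega=\kappa/N .
\end{gather*}
Then $0\le r_i\le k_i$ and $0\le p_i\le\kappa k_i$.

A \emph{run} of FPR maps a pair $(x,u)$ to a pair $(x^+,u^+)$. Block $i$ generates
true pairs $(X_s,U_s)$ and extrapolated pairs $(\xi_s,\zeta_s)$, both equal to
$(x_i,u_i)$ for $s=0$. Given an input $v_i$, a \emph{substep} of block $i$ computes
\[
X_s=\prox_{\tau_iG_i}(w),\qquad U_s=(w-X_s)/\tau_i\in\partial G_i(X_s),
\]
with $w$ and the extrapolations given by
\begin{align}
\text{if }\tau_i\le\tau:\quad&
\left\{\begin{aligned}
w&=\big(v_i+r_i\xi_{s-1}+(1+r_i)p_iX_{s-1}\big)/\rho_i,\\
\xi_s&=X_s+p_i(X_s-X_{s-1}),\\
\zeta_s&=U_s+r_i(\xi_s-\xi_{s-1})/\tau,
\end{aligned}\right.\label{eq:small}\\
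\text{if }\tau_i>\tau:\quad&
\left\{\begin{aligned}
w&=v_i+\tau\big(r_i\zeta_{s-1}+(1+r_i)p_iU_{s-1}\big),\\
\zeta_s&=U_s+p_i(U_s-U_{s-1}),\\
\xi_s&=X_s+r_i\tau(\zeta_s-\zeta_{s-1}).
\end{aligned}\right.\label{eq:large}
\end{align}
In both cases, $w$ is the unique choice for which $\xi_s+\tau\zeta_s=v_i$. A proximal
step with stepsize $\tau$ would satisfy the same relation.

The run starts from $v^0=x+\tau u$ and has $N$ rounds. In round $t$, block $i$ makes
its next $k_i$ substeps with input $v_i^t$. Let $(\xi_i^t,\zeta_i^t)$ be the mean of
its extrapolated pairs over this round. Then
\begin{equation}\label{eq:round}
b^t=(C+\tau\id)^{-1}(q-\xi^t+\tau\zeta^t),\qquad
v^{t+1}=v^t+2\tau(b^t-\zeta^t).
\end{equation}
At the end, let $(\hat x_i,\hat u_i)$ be the mean over all $Nk_i$ substeps of
$(\xi_s,U_s)$ in case~\eqref{eq:small}, and of $(X_s,\zeta_s)$ in
case~\eqref{eq:large}. The output is
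\[
(x^+,u^+)=\big((\hat x,\hat u)+\omega(x,u)\big)/(1+\omega).
\]

\begin{proposition}[Contraction of FPR, proof in Appendix~\ref{app:fpr}]
\label{prop:fpr}
A run calls $\prox_{\tau_iG_i}$ at most $O(\kappa+\sqrt{\kappa\rho_i})$ times, and
$\G_q(x^+,u^+)\le\frac1{68}\G_q(x,u)$.
\end{proposition}

\subsection{Prox-PnP-FPR algorithm}
Assume first that $\ell\le B$, so that $m=M+\ell$. This holds whenever $f$ is convex
or $B=\infty$. The functions $F_1=\phi+\frac M2\norm\cdot^2$ and
$F_2=f+\frac\ell2\norm\cdot^2$ are convex. Set
\[
c_1=\frac1{B+M},\qquad c_2=\frac1{L+\ell},\qquad
G_i=\Big(F_i^*-\frac{c_i}2\norm\cdot^2\Big)^* .
\]
As $F_i^*$ is $c_i$-strongly convex, $u\in\partial G_i(x)$ if and only if
$u\in\partial F_i(x+c_iu)$. Hence, for $\tau_1=c_1+\frac1{1-M}$ and $\tau_2=c_2$,
\begin{align*}
\prox_{\tau_1G_1}(w)&=w-\tau_1(1-M)\big(w-D((1-M)w)\big),\\
\prox_{\tau_2G_2}(w)&=w-\tau_2\big(\nabla f(w)+\ell w\big).
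\end{align*}
These cost one denoiser call and one gradient call, respectively. We use
\[
C=\begin{pmatrix}c_1&0\\0&c_2\end{pmatrix}
+\frac1m\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\tau=\frac1{\sqrt{\Lambda m}},\qquad\kappa=6\sqrt{\frac\Lambda m}.
\]
A \emph{run with center $y$} is a run with $q=(2y,2y)$. Given $z_0$ and $\eps$, the
algorithm updates a single pair $(x,u)$ as follows.
\begin{enumerate}
\item Set $y_0=D(z_0)$, $u=(z_0-(1-M)y_0,\ \nabla f(y_0)+\ell y_0)$,
$x_i=y_0-c_iu_i$ and $\gamma_0=\eps^2/m$. Make
$\lceil\log(1+\norm{R(z_0)}/\eps)\rceil$ runs with center $y_0$.
\item For $j=0,1,\dots$, make one run with center $y_j$ and set
\[
y_{j+1}=2y_j-\frac{u_1+u_2}m,\qquad
\gamma_{j+1}=\frac{\gamma_j}{34}+4m\norm{y_{j+1}-y_j}^2 .
\]
Leave the loop when $\gamma_{j+1}\le\eps^2/(32m)$.
\item Keep the center $y_j$ and make runs until $z=(1-M)(x_1+\tau_1u_1)$ satisfies
$\norm{R(z)}\le\eps$. Return $z$.
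\end{enumerate}

When $\ell>B$, the gradient of $\phi$ varies slowly compared with that of $f$. We then
use a simpler scheme, given in Appendix~\ref{app:lazy}, which refreshes an estimate of
$\nabla\phi$ only when the iterate has moved far enough.

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume~\eqref{eq:ass}. Let $(f,\phi)$ be admissible and $F(D(z_0))-\inf F\le\Delta$.
The algorithm returns $z$ with $\norm{R(z)}\le\eps$ after $O(K_D\mathcal N)$ denoiser
calls and $O(K_f\mathcal N)$ gradient calls, where
\[
\mathcal N=\frac\Delta{\eps^2}+\frac\Xi m,\qquad
\Xi=\log\Big(\frac L{M(1-M)}+\frac{\norm{R(z_0)}}\eps\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The algorithm uses neither function values
nor $\Delta$, and it leaves the denoiser and the objective unchanged.

\section{Lower Bounds for PnP Algorithms}\label{sec:lower}

\subsection{Oracle model}
An algorithm knows $L,\ell,M,B,\Delta,\eps$ and the dimension. Its queries and its
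output are arbitrary measurable functions of a random seed and of the earlier answers.
Its total number of queries has a bound that does not depend on the dimension, but
that may be as large as desired. We distinguish three kinds of queries.
\begin{itemize}
\item A \emph{denoiser call} returns $D(z)$ and $\psi(z)$.
\item A \emph{gradient call} returns $\nabla f(x)$ and $f(x)$.
\item A \emph{full call} to $f$ returns its value, its gradient and $\prox_{tf}$ at
the query point, for any chosen $t>0$ with $t\ell<1$. A full call to $\phi$ is defined
in the same way, with $tM<1$.
\end{itemize}
All our hard regularizers are differentiable, so full calls make sense. Two full calls
to $\phi$ simulate a denoiser call.

\subsection{Optimality of the algorithm}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
Assume~\eqref{eq:ass} and $m\Delta\ge10^5\eps^2$. Consider an algorithm that makes
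\begin{itemize}
\item[(i)] at most $cK_D\Delta/\eps^2$ denoiser calls, besides full calls to $f$; or
\item[(ii)] at most $cK_f\Delta/\eps^2$ gradient calls, besides full calls to $\phi$; or
\item[(iii)] at most $cK_0\Delta/\eps^2$ full calls to $\phi$, besides full calls to $f$.
\end{itemize}
Then, in some dimension, there is an admissible pair with $F(D(0))-\inf F\le\Delta$
and $\norm{R(0)}\le12\eps$ on which the output $x$ satisfies $\norm{\nabla F(x)}>\eps$
with probability at least $0.99$.

In case (i) with $\ell=0$, this holds even with $f(x)=\frac12\norm{Ax-y}^2$ and with
$A$ and $y$ given to the algorithm.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The last statement covers every way of
exploiting a known linear forward model, including preconditioning and exact
data-fidelity steps.

\begin{corollary}[Price of the fixed stepsize]\label{cor:price}
Fix parameters satisfying~\eqref{eq:ass} and $\Delta>0$. Consider the admissible pairs
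with $F(D(0))-\inf F\le\Delta$ and $\norm{R(0)}\le1$, and the task of finding an
$\eps$-stationary point with probability at least $1/2$. For all small $\eps$:
\begin{itemize}
\item[(i)] the minimax numbers of denoiser calls and of gradient calls are
$\asymp K_D\Delta/\eps^2$ and $\asymp K_f\Delta/\eps^2$, and one deterministic
algorithm attains both orders;
\item[(ii)] if $\prox_{t\phi}$ is available for all $t<1/M$, the minimax number of
proximal calls is $\asymp K_0\Delta/\eps^2$.
\end{itemize}
\end{corollary}
\begin{proof}
Since $\Xi/m=o(\eps^{-2})$, only the upper bound in (ii) remains to be proved. Apply
Theorem~\ref{thm:upper} to $(tf,t\phi)$ with $t=1/(2m)$, gap $t\Delta$ and accuracy
$t\eps$. Here $tM\le\frac12$, $t\bar\ell\le\frac12$ and $\max(2,tL)\le8tL$. The new
value of $K_D$ is therefore $O(tK_0)$, while $\Delta/\eps^2$ is divided by $t$.\qed
\end{proof}

\section{Consequences for Image Restoration}\label{sec:cons}

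Table~\ref{tab} evaluates~\eqref{eq:K} for the two families of Section~\ref{sec:den}.

\begin{table}[h]
\centering\footnotesize\setlength\tabcolsep{4pt}
\begin{tabular}{llccc}
\toprule
Denoiser & $f$ & $K_D$ & $K_f$ & $K_D/K_0$\\
\midrule
gradient-step & convex &
$\min\big(\sqrt{LL_g},\frac{L_g}{\sqrt{1-L_g}}\big)$ & $\sqrt{LL_g}$ & $1$\\[4pt]
gradient-step & nonconvex &
$\min\big(L^{3/2},\frac{L_g}{(1-L_g)^{3/2}}\big)$ & $L$ &
$\min\big(L,\frac1{1-L_g}\big)^{1/2}$\\[4pt]
$\beta$-Lipschitz & convex & $\sqrt{\beta L}$ & $\sqrt L$ & $\sqrt\beta$\\[2pt]
$\beta$-Lipschitz & nonconvex & $\sqrt\beta\,L^{3/2}$ & $L$ & $\sqrt{\beta L}$\\
\bottomrule
\end{tabular}
\caption{Optimal numbers of denoiser and gradient calls in units of $\Delta/\eps^2$,
and price of the fixed stepsize, up to absolute constants. Here
$L=\lambda L_f\ge2$, $\beta\ge2$, and nonconvex means $\ell=L$.}\label{tab}
\end{table}

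The first row is the setting of $\alpha$PGD~\cite{HCLP}. There the fixed stepsize is
free, on both sides of the condition $\lambda L_fM<1$. The number of denoiser calls
grows like $\sqrt\lambda$ and then stops growing. In the other rows, the loss cannot
be removed by any change of scheme.

The factor $\sqrt\beta$ also shows that the original restriction of~\cite{HLPb} marks
a true transition.

\begin{corollary}[Threshold at $\lambda L_f=1$]
Let the data term be convex. If $\lambda L_f\le1$, PnP-PGD finds an $\eps$-stationary
point within $2\Delta/\eps^2+2$ denoiser calls, for every $M<1$. If $\lambda L_f>1$
and $\Delta/\eps^2$ is large enough, no algorithm in our model has a bound on its
denoiser calls that is uniform over $M<1$.
\end{corollary}
\begin{proof}
The first part is the classical difference-of-convex argument. Write $F=\psi^*-h$,
where $h=\frac12\norm\cdot^2-f$ has curvature in $[0,1]$. PnP-PGD reads
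$z_{j+1}=\nabla h(x_j)$, $x_{j+1}=D(z_{j+1})$. Convexity of $\psi^*$ and cocoercivity
of $\nabla h$ give
\[
F(x_j)-F(x_{j+1})\ge\tfrac12\norm{z_{j+2}-z_{j+1}}^2=\tfrac12\norm{R(z_{j+1})}^2,
\]
and we sum over $j$.

For the second part, let $t=\min(\lambda L_f-1,1)$, and let $(f,\phi)$ be admissible
for $(L,\ell,B)=(2,0,\infty)$. Consider $tf+\frac{1-t}2\norm\cdot^2$ and
$t\phi-\frac{1-t}2\norm\cdot^2$, whose sum is $tF$. The first has curvature in
$[0,1+t]$. The second is $(1-t(1-M))$-weakly convex and has proximal operator
$D(\cdot/t)$. By Theorem~\ref{thm:lower}(i), such pairs require
$c\,t\sqrt{2M/(1-M)}\,\Delta/\eps^2$ calls once $tM\Delta\ge10^5\eps^2$. This is
unbounded as $M\to1$.\qed
\end{proof}

\section{Conclusion}
We have determined the optimal numbers of denoiser and gradient calls for PnP with a
proximal denoiser when $\lambda L_f\ge2$. Fixing the stepsize multiplies the first
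number by $\sqrt{(1+\bar\ell)/(1-M)}$, up to absolute constants, and does not change
the order of the second. These are worst-case statements in high dimension. The hard
denoisers are explicit constructions with Lipschitz regularity, and are neither
trained networks nor exact MMSE estimators. The constants of the algorithm are large,
and we report no experiments. The sharp joint dependence on $\lambda$ and $M$ as
$\lambda L_f\to1$ and $M\to1$ remains open.

\appendix

\section{Proof of Proposition~\ref{prop:fpr} (Contraction of FPR)}\label{app:fpr}

Block $i$ makes $S_i=Nk_i=O(\kappa+\sqrt{\kappa\rho_i})$ calls. We will use
$p_i/S_i\le\omega$ and $r_i/S_i\le1/N$. Let $\Gamma=\G_q(x,u)$, which we may assume
finite.

\paragraph{Normalization.}
Map each pair $(x,u)$ to $((x-x^*)/\sqrt\tau,\sqrt\tau(u-u^*))$. Replace $G$ by
$\E(x^*+\sqrt\tau\,\cdot\,,u^*)$ and $(C,\tau_i,\tau,q)$ by
$(C/\tau,\tau_i/\tau,1,0)$. This maps runs to runs and preserves the gap. We may thus
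assume that $\tau=1$, $q=0$, $G_i\ge0$, $G_i^*\ge0$, and
\[
\G_0(x,u)=G(x)+G^*(u)+\tfrac12|(x,u)|_C^2,\qquad
\kappa^{-1}\norm\cdot^2\le|\cdot|_C^2\le\kappa\norm\cdot^2 .
\]

\paragraph{Substeps.}
In case~\eqref{eq:small}, $U_s\in\partial G_i(X_s)$ gives
\begin{align*}
\ip{\xi_s}{\zeta_s}
&=\ip{X_s}{U_s}+p_i\ip{U_s}{X_s-X_{s-1}}+r_i\ip{\xi_s}{\xi_s-\xi_{s-1}}\\
&\ge G_i(X_s)+G_i^*(U_s)+p_i\big(G_i(X_s)-G_i(X_{s-1})\big)
+\tfrac{r_i}2\big(\norm{\xi_s}^2-\norm{\xi_{s-1}}^2\big).
\end{align*}
In this case put $h_i^0=x_i$, $h_i=\xi_{S_i}$ and
\[
\mathcal A_i=\frac1{S_i}\sum_{s=1}^{S_i}\big(G_i(X_s)+G_i^*(U_s)\big)
+\frac{p_i}{S_i}G_i(X_{S_i})\ge0 .
\]
In case~\eqref{eq:large}, exchange $(x_i,X,\xi,G_i)$ with $(u_i,U,\zeta,G_i^*)$ in the
inequality and in these definitions. Within a round,
$\ip{\xi_s}{\zeta_s}=\ip{\xi_s}{v_i^t-\xi_s}$ is a concave function of $\xi_s$.
Jensen's inequality and summation over $s$ give
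\begin{equation}\label{eq:block}
\frac1N\sum_t\ip{\xi_i^t}{\zeta_i^t}\ge\mathcal A_i
-\omega\big(G_i(x_i)+G_i^*(u_i)\big)
+\frac{r_i}{2S_i}\big(\norm{h_i}^2-\norm{h_i^0}^2\big).
\end{equation}

\paragraph{Rounds.}
Let $a^t=-Cb^t$. By~\eqref{eq:round} and $v^t=\xi^t+\zeta^t$, we have
$a^t-b^t=\xi^t-\zeta^t$ and $a^t+b^t=v^{t+1}$. Hence
\[
\tfrac14\big(\norm{v^t}^2-\norm{v^{t+1}}^2\big)
=\ip{\xi^t}{\zeta^t}-\ip{a^t}{b^t}=\ip{\xi^t}{\zeta^t}+\tfrac12|(a^t,b^t)|_C^2 .
\]
Let $(\bar a,\bar b)$ be the mean of $(a^t,b^t)$, let
$\mathcal A=\mathcal A_1+\mathcal A_2$, and let
\[
\mathcal P=\frac{\norm{v^N}^2}{4N}+\sum_i\frac{r_i}{2S_i}\norm{h_i}^2 .
\]
Define $\mathcal P_0$ in the same way from $v^0$ and $h_i^0$. Then
$\mathcal P_0\le\norm{(x,u)}^2/N\le\omega|(x,u)|_C^2$. Averaging over $t$ and
using~\eqref{eq:block}, we obtain
\begin{equation}\label{eq:energy}
\mathcal A+\tfrac12|(\bar a,\bar b)|_C^2+\mathcal P
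\le\mathcal P_0+\omega\big(G(x)+G^*(u)\big)\le2\omega\Gamma .
\end{equation}

\paragraph{Output.}
Since $a^t-\xi^t=b^t-\zeta^t=\frac12(v^{t+1}-v^t)$, telescoping gives
$(\hat x,\hat u)=(\bar a,\bar b)-e-e'$. Here $e=\frac1{2N}(v^N-v^0,v^N-v^0)$. In block
$i$, the pair $e'$ has one entry equal to $\frac{r_i}{S_i}(h_i-h_i^0)$ and the other
equal to zero. Therefore
\begin{align*}
\tfrac12|e|_C^2+\tfrac12|e'|_C^2
&\le\omega\Big(\frac{\norm{v^N-v^0}^2}{4N}
+\sum_i\frac{r_i}{2S_i}\norm{h_i-h_i^0}^2\Big)\\
&\le2\omega(\mathcal P+\mathcal P_0)\le8\omega^2\Gamma .
\end{align*}
With~\eqref{eq:energy}, this gives
$\mathcal A+\frac12|(\hat x,\hat u)|_C^2\le(6\omega+24\omega^2)\Gamma\le7\omega\Gamma$.

In case~\eqref{eq:small},
\begin{align*}
(1+\omega)x_i^+&=\frac1{S_i}\sum_sX_s+\frac{p_i}{S_i}X_{S_i}
+\Big(\omega-\frac{p_i}{S_i}\Big)x_i,\\
(1+\omega)u_i^+&=\frac1{S_i}\sum_sU_s+\omega u_i ,
\end{align*}
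and all the weights are nonnegative. Case~\eqref{eq:large} is symmetric. By convexity
and nonnegativity of $G_i$, $G_i^*$ and $|\cdot|_C^2$,
\[
\G_0(x^+,u^+)\le\mathcal A+\tfrac12|(\hat x,\hat u)|_C^2+\omega\Gamma
\le8\omega\Gamma\le\Gamma/68 .
\]
This proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:upper} (Upper bounds)}\label{app:upper}

\subsection{The case $\ell\le B$}

\paragraph{Cost of a run.}
We have $c_1,c_2\le1/m$ and $c_1+c_2\ge1/(2\Lambda)$. The largest eigenvalue of $C$ is
thus at most $3/m$. As $\det C\ge(c_1+c_2)/m$, the smallest is at least
$1/(6\Lambda)$. Both lie in $[\tau/\kappa,\tau\kappa]=[\frac1{6\Lambda},\frac6m]$, and
\[
\kappa\rho_i=6\max\big(1/(m\tau_i),\ \Lambda\tau_i\big).
\]
Now $1/\tau_1\le\min(B+M,1)\le2\Lambda$, $\Lambda\tau_1\le1+\frac\Lambda{1-M}$ and
$L\le1/\tau_2\le2L$. By Proposition~\ref{prop:fpr}, a run makes $O(K_D/m)$ denoiser
calls and $O(K_f/m)$ gradient calls. It remains to bound the number of runs by
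$O(m\Delta/\eps^2+\Xi)$.

\paragraph{The subproblem.}
Let $(x^*,u^*)$ solve~\eqref{eq:sys} for the center $y$, and let
$P=2y-(u_1^*+u_2^*)/m$. Then $x_i^*+c_iu_i^*=P$, so $u_i^*\in\partial F_i(P)$ and
$2m(y-P)\in\partial F(P)$. Since $F$ is $m$-weakly convex, $P=P(y)$ attains
\[
\Phi(y):=\min_x F(x)+m\norm{x-y}^2 .
\]
The point $z^*=(1-M)(x_1^*+\tau_1u_1^*)=(1-M)P+u_1^*$ satisfies $D(z^*)=P$ and
$R(z^*)=2m(y-P)$.

Write $\G^y$ for the gap with center $y$, and let $\mathbf 1=(1,1)^T$. From
$C\succeq\mathbf 1\mathbf 1^T/m$ we get $\mathbf 1^TC^{-1}\mathbf 1\le m$.
Lemma~\ref{lem:gap} then gives
\begin{equation}\label{eq:two}
m\Big\lVert2y-\frac{u_1+u_2}m-P(y)\Big\rVert^2\le2\G^y(x,u),\qquad
\G^{y'}\le2\G^y+4m\norm{y-y'}^2 .
\end{equation}

\paragraph{Step 1.}
The initial pair has $\E(x,u)=0$, and both blocks of $x+Cu-q$ equal $R(z_0)/m$. Its
gap is at most $\norm{R(z_0)}^2/(2m)$. After the $O(\Xi)$ runs of Step~1, the gap is
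at most $\gamma_0$.

\paragraph{Step 2.}
By Proposition~\ref{prop:fpr}, \eqref{eq:two} and induction, $\G^{y_j}\le\gamma_j$
before run $j$ and $\G^{y_j}\le\gamma_j/68$ after it. Put $P_j=P(y_j)$,
$\theta_j=\gamma_j/34$ and $d_j=m\norm{y_{j+1}-y_j}^2$, so that
$\gamma_{j+1}=\theta_j+4d_j$. By~\eqref{eq:two}, $m\norm{y_{j+1}-P_j}^2\le\theta_j$.
Hence
\begin{equation}\label{eq:sandwich}
d_j/2-\theta_j\le m\norm{y_j-P_j}^2\le2d_j+2\theta_j\le2\gamma_{j+1}.
\end{equation}
Testing the minimum that defines $\Phi(y_{j+1})$ at $P_j$ gives
\[
\Phi(y_{j+1})\le\Phi(y_j)-d_j/2+2\theta_j=\Phi(y_j)-\gamma_{j+1}/8+\gamma_j/16 .
\]
Since $\Phi(y_0)\le F(y_0)$ and $\Phi\ge\inf F$, we get
$\sum_{j\ge1}\gamma_j\le16\Delta+\gamma_0$. Step~2 therefore ends after at most
$33+512\,m\Delta/\eps^2$ runs.

\paragraph{Step 3.}
For the last center $y_j$, inequality~\eqref{eq:sandwich} gives
$\norm{R(z^*)}^2\le8m\gamma_{j+1}\le\eps^2/4$. The gap is at most
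$\gamma_{j+1}\le\eps^2/m$. The Lipschitz bound on $R$ and Lemma~\ref{lem:gap}(i) give
\[
\norm{R(z)-R(z^*)}^2\le4L^2\norm{x_1-x_1^*+\tau_1(u_1-u_1^*)}^2
\le48L^2\big(\tfrac1m+\Lambda\tau_1^2\big)\G^{y_j}.
\]
As $m\ge M$ and $\tau_1\le\frac1{M(1-M)}$, the right side is at most $\eps^2/4$ after
$O(\Xi)$ runs.\qed

\subsection{The case $\ell>B$}\label{app:lazy}

Now $\nabla\phi$ is $B$-Lipschitz and $B\le m\le2B$. If $\chi$ has curvature in
$[a,b]$ with $a>0$ and has minimizer $x^*$, then $k$ accelerated gradient steps from
$x$ give $x'$ with
\[
\chi(x')-\chi(x^*)\le2b\norm{x-x^*}^2/(k+1)^2
\]
\cite[Theorem~4.4]{BT}. For $k=\lceil4\sqrt{b/a}\rceil$, strong convexity yields
$\chi(x')\le\chi(x)$ and $\norm{x'-x^*}\le\frac12\norm{x-x^*}$. Call this a
\emph{halving}.

The function $\psi-\ip y\cdot$ has gradient $D-y$ and minimizer $y+\nabla\phi(y)$. A
halving started at $y+w$ thus halves the error of an estimate $w$ of $\nabla\phi(y)$.
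It makes $O(\sqrt{(1+B)/(1-M)})=O(K_D/B)$ denoiser calls. Call this a \emph{refresh}.

\paragraph{The scheme.}
Let $\eps'=\eps/100$. We maintain $y$, $w$ and $e$ with
$\norm{w-\nabla\phi(y)}\le e\le\eps'$. Initially $y=D(z_0)$, $w=z_0-y$ and $e=0$. A
step makes one halving from $y$ on
\[
\chi(x)=f(x)+\ip w{x-y}+\ell\norm{x-y}^2 .
\]
This function has curvature in $[\ell,3L]$, so the step makes $O(K_f/\ell)$ gradient
calls. Let $y'$ be the result and $d=\norm{y'-y}$. If $\ell d\le4\eps'$, go to the
final stage. Otherwise replace $y$ by $y'$ and $e$ by $e+Bd$. Then refresh $w$ and
halve $e$ for as long as $e>\eps'$, and begin the next step.

\paragraph{Counting.}
From $\chi(y')\le\chi(y)$ and $B<\ell$, every accepted step satisfies
\[
F(y)-F(y')\ge\ell d^2/2-\eps'd\ge\eps'd\ge4\eps'^2/\ell .
\]
There are therefore $O(\ell\Delta/\eps^2)$ accepted steps, and their lengths sum to at
most $\Delta/\eps'$. In total, $e$ increases by at most $B\Delta/\eps'$. Each refresh
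decreases it by at least $\eps'/2$, so there are $O(B\Delta/\eps^2)$ refreshes.

\paragraph{Final stage.}
The minimizer $P$ of the last $\chi$ satisfies $\norm{P-y}\le2d\le8\eps'/\ell$. Thus
\[
\norm{\nabla F(P)}=\norm{\nabla\phi(P)-w-2\ell(P-y)}\le25\eps'=\eps/4 .
\]
After $O(\Xi)$ more halvings on $\chi$, we have a point $\hat x$ within $\eps/(8L)$ of
$P$. It satisfies $\norm{\nabla F(\hat x)}\le\eps/2$ and
$\norm{w-\nabla\phi(\hat x)}\le\eps$. After $O(\Xi)$ refreshes at $\hat x$, the point
$z=\hat x+w$ is within $(1-M)\eps/(4L)$ of $z^*=\hat x+\nabla\phi(\hat x)$. Since
$R(z^*)=\nabla F(\hat x)$, we get $\norm{R(z)}\le\eps$. Adding the costs and using
$m\le2B<2\ell$ proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:lower} (Lower bounds)}\label{app:lower}

We build instances whose coordinates can only be discovered in order, and then hide
these coordinates in a space of high dimension.

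\subsection{A nonconvex chain with delay lines}
Define $\Upsilon$ by $\Upsilon(1)=0$ and $\Upsilon'(s)=-2\min(|s|,(1-s)_+)$. It is
nonnegative and has curvature in $[-2,2]$. Moreover $\Upsilon(0)=\frac12$,
$\Upsilon'(0)=0$ and $s\Upsilon'(s)\ge-1$. For $T\ge8$, $s\in\R^T$ and $s_0=1$, put
\[
H(s)=\sum_{i=1}^T\Big(\tfrac12(s_i-s_{i-1})^2+\Upsilon(s_i)\Big).
\]

\begin{lemma}\label{lem:H}
If $s_T\le\frac12$, then $\norm{\nabla H(s)}\ge\frac13$.
\end{lemma}
\begin{proof}
With $s_{T+1}=s_T$, we have $\partial_iH=2s_i-s_{i-1}-s_{i+1}+\Upsilon'(s_i)$. Suppose
that all these numbers exceed $-\frac13$. If the smallest coordinate $s_i$ is
negative, then $\partial_iH\le2s_i$. So all coordinates exceed $-\frac16$. Let $j$ be
the first index with $s_j\le\frac12$. Then $\Upsilon'(s_j)=-2|s_j|$, and
$\partial_jH\le-s_{j-1}-s_{j+1}<-\frac12+\frac16$. This is a contradiction.\qed
\end{proof}

A \emph{line} with constants $\mu>0$ and $\nu\ge0$ is a quadratic form $Q(s,x,s')$,
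positive definite in the vector $x$, such that
\[
\min_xQ(s,x,s')=\tfrac\mu2(s-s')^2+\tfrac\nu2(s^2+s'^2)
\]
and such that the minimizer satisfies $\norm x^2\le s^2+s'^2$. Given a line, let
\begin{equation}\label{eq:hard}
F=\frac\mu2(s_1-1)^2+\sum_{i=1}^T\Big(\mu\Upsilon(s_i)-\frac{\nu_i}2s_i^2\Big)
+\sum_{i=1}^{T-1}Q(s_i,x^i,s_{i+1}),
\end{equation}
where $\nu_1=\nu_T=\nu$ and $\nu_i=2\nu$ otherwise. We call the terms of the first sum
\emph{wells}. Order the variables as $v=(s_1,x^1,s_2,\dots,s_T)\in\R^d$, and let $E_j$
be the span of the first $j$ coordinates.

Completing squares gives $F=\mu H(s)+\frac12\norm{x-\mathcal Xs}^2_{\mathcal Q}$, with
$\mathcal Q\succ0$ and $\norm{\mathcal X}^2\le2$. Hence
$\mu\nabla H=\nabla_sF+\mathcal X^T\nabla_xF$, and Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:facts}
\begin{gathered}
\norm{\nabla F}\ge\mu/\sqrt{27}\quad\text{whenever }s_T\le\tfrac12,\\
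\inf F=0,\qquad F(0)=\mu(T+1)/2,\qquad\norm{\nabla F(0)}=\mu .
\end{gathered}
\end{equation}
Also $F-\mu\sum_i\Upsilon(s_i)$ is a strongly convex quadratic. So $F(v)$ and
$\ip{\nabla F(v)}v$ both grow at least quadratically at infinity.

\subsection{Three instances}
Let $m_*=M+\ell$ in instance A below, and $m_*=m$ in instances B and C. In each
instance $m/320\le\mu\le\mu+\nu\le m_*/16$, so the wells have curvature in
$[-m_*/8,2\mu]$.

We assign the first term of~\eqref{eq:hard} to $f$. We assign the wells to $f$ if
$m_*\ge2M$, in which case $m_*\le2\ell$, and to $\phi$ otherwise. These terms
contribute curvature in $[-\ell,3\mu]$ to $f$, where $3\mu\le3L/8$, and curvature in
$[-M,\Lambda/4]$ to $\phi$. It remains to choose the lines and to split them.

\paragraph{Instance A, for case (ii).}
For $x\in\R^{k-1}$, with $x_0=s/\sqrt k$ and $x_k=s'/\sqrt k$, let
\begin{equation}\label{eq:spring}
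Q=\frac{\mu k^2}2\sum_{l=1}^k(x_l-x_{l-1})^2 .
\end{equation}
The minimizer interpolates linearly, so this is a line with $\nu=0$. The sum of all
the lines has curvature in $[0,4\mu k^2]$. Take $\mu=m_*/16$ and
$k=\lfloor\sqrt{2L/m_*}\rfloor\ge1$, so that $4\mu k^2\le L/2$. Assign the lines to
$f$. With the \emph{levels} $i_t=t$,
\[
\nabla\phi(E_{i_t})\subset E_{i_t},\qquad\nabla f(E_{i_t})\subset E_{i_{t+1}} .
\]
Here $k\mu\asymp K_f$.

\paragraph{Instance B, for case (iii), and for case (i) when $m<1200(1-M)$.}
Use~\eqref{eq:spring} with $\mu=m/16$ and $k=\lfloor\sqrt{2\Lambda/m}\rfloor\ge1$, so
that $4\mu k^2\le\Lambda/2$. Each square joins two consecutive coordinates of $v$.
Assign those joining $2j-1$ and $2j$ to $f$, and the others to $\phi$. Both functions
are then separable over pairs. With the levels $i_t=\min(2t+2,d)$, the map $\nabla f$
preserves $E_{i_t}$, while $\nabla\phi$ and $D$ preserve $E_{i_t+1}$ when $i_t<d$.
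Here $k\mu\asymp K_0$, and $K_0\asymp K_D$ if $m<1200(1-M)$.

\paragraph{Instance C, for case (i) when $m\ge1200(1-M)$.}
Put
\[
\theta=\frac\Lambda8,\qquad\sigma^2=\frac m{4\Lambda}\le\frac12,\qquad
k=\Big\lfloor\sqrt{\frac{\theta}{73(1-M)}}\Big\rfloor\ge1 .
\]
Let $\mathcal L$ be the Laplacian of the path with $3k$ vertices, and let
$J=(\id+18k^2\mathcal L)/\theta$. Let $e$ and $e'$ be the indicator vectors of the
first and last $k$ vertices, normalized to unit length. For $x\in\R^{3k}$, set
\[
Q=\underbrace{\tfrac12x^TJ^{-1}x-\tfrac12\norm x^2}_{\text{assigned to }\phi}
+\underbrace{\tfrac12\norm x^2+\tfrac\theta2\norm{x-\sigma(se-s'e')}^2}
_{\text{assigned to }f}.
\]
We check that this is a line. With $w=\sigma(se-s'e')$ and
$W=(2\id+18k^2\mathcal L)^{-1}$, the minimum over $x$ is $\frac\theta2w^TWw$. The
minimizer $\theta(J^{-1}+\theta\id)^{-1}w$ has norm at most $\norm w$. By reflection
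symmetry, the constants are
\[
\mu=\frac m{32}\,e^TWe',\qquad\mu+\nu=\frac m{32}\,e^TWe .
\]
We have $e^TWe'\le e^TWe\le\frac12$. The nonzero eigenvalues of $\mathcal L$ are at
least $4\sin^2\frac\pi{6k}\ge\frac4{9k^2}$. So $W$ equals $\frac12$ on constant vectors
and has norm at most $\frac1{10}$ on their orthogonal complement. The vectors $e$ and
$e'$ have the same projection on the constants, of squared norm $\frac13$. Therefore
$e^TWe'\ge\frac16-\frac1{10}\cdot\frac23=\frac1{10}$, and
$\frac m{320}\le\mu\le\mu+\nu\le\frac m{64}$.

The spectrum of $J$ lies in $[\frac8\Lambda,\frac1{1-M}]$. The lines thus give $\phi$
curvature in $[-M,\Lambda/8]$, on coordinates that the wells do not involve. They give
$f$ curvature in $[0,1+\theta(1+2\sigma^2)]\subset[0,3L/4]$, and here
$3\mu\le3L/32$.

The denoiser acts separately on each $s_i$ and fixes $0$. On each $x^i$ it acts by the
tridiagonal matrix $J$. Hence $D(E_j)\subset E_{j+1}$ for all $j<d$. The function $f$
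is separable over $T+(T-1)k$ consecutive groups of coordinates. Each $s_i$ forms a
group with the adjacent thirds of the neighboring lines, and each vertex of a middle
third is a group by itself. Let $i_t$ be the last index of group number $t+1$. Then
\[
\nabla f(E_{i_t})\subset E_{i_t},\qquad D(E_{i_t})\subset E_{i_{t+1}} .
\]
Here $k\mu\asymp m\sqrt{\Lambda/(1-M)}\asymp K_D$.

\medskip
In all three instances, $f$ has curvature in $[-\ell,7L/8]$, $\phi$ has curvature in
$[-M,7\Lambda/8]$, and $\nabla\phi(0)=0$. Since $T\ge8$,
\begin{equation}\label{eq:levels}
i_t<d\quad\text{for all }t\le kT/4 .
\end{equation}

\subsection{Hiding the coordinates}
Write $\br x=\sqrt{1+\norm x^2}$. For a linear isometry $U:\R^d\to\R^n$, write
$x^\perp=x-UU^Tx$.

\begin{lemma}\label{lem:hide}
Let $\chi:\R^d\to\R$ have curvature in a bounded interval $[a,b]$, and let
$0<\eta<1$. For all small $\delta>0$, all $n$ and all isometries $U$, there are
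functions $\chi_U^0,\dots,\chi_U^d=:\chi_U$ on $\R^n$ such that:
\begin{itemize}
\item[(a)] $\chi_U^j$ has curvature in $[a,b+\eta]$, and $\chi_U^j(x)$ is a
$\mathcal C^1$ function, not depending on $U$, of $\br x$ and of the first $j$
coordinates of $U^Tx$;
\item[(b)] $\norm{\nabla\chi_U(x)-U\nabla\chi(U^Tx)-bx^\perp}\le\eta\br x$;
\item[(c)] if $i\le j$ and $\nabla\chi(E_i)\subset E_j$, then $\chi_U=\chi_U^j$ on the
open set $\{x:\operatorname{dist}(U^Tx,E_i)<\delta\br x\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\eta'=\eta/4$ and $A=b-a+\eta'$. The function
$h=\frac{b+\eta'}2\norm\cdot^2-\chi$ has curvature in $[\eta',A]$, so $h^*$ has
curvature in $[1/A,1/\eta']$. Define increasing thresholds by $\delta_0=\delta$ and
\[
\delta_{j+1}=(1+A/\eta')(\delta_0+\dots+\delta_j).
\]
Let $\bar\delta=\sum_{l=1}^d\delta_l$ and $\pi(w)=\sum_{l=1}^d\delta_l|w_l|$. For
$t\ge0$, let
\[
\Omega^j(v,t)=\max_{w\in E_j}\ \ip wv-h^*(w)-t\pi(w),
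\]
and let $w^j(v,t)$ be the maximizer. Strong concavity gives
\begin{equation}\label{eq:wlip}
\norm{w^j(v,t)-w^j(v',t')}\le
A\big(\norm{v-v'}+(\delta_1+\dots+\delta_j)|t-t'|\big).
\end{equation}
Thus $\Omega^j$ is convex and $\mathcal C^1$ for $t>0$, with gradient
$(w^j,-\pi(w^j))$. Set $A'=2A+\max_j\norm{w^j(0,0)}$, which does not depend on
$\delta$. Take $\delta$ so small that $\bar\delta\le1$ and $3A'\bar\delta\le\eta'$.
Define
\[
\chi_U^j(x)=\tfrac{b+2\eta'}2\norm x^2-\Theta(x),\qquad
\Theta(x)=\Omega^j(U^Tx,\br x).
\]

(a) With $w=w^j(U^Tx,\br x)$, we have $\nabla\Theta(x)=Uw-\pi(w)x/\br x$.
By~\eqref{eq:wlip}, $w$ is $A'$-Lipschitz in $x$ and $\norm w\le A'\br x$. The
Jacobian of $x/\br x$ has norm at most $1/\br x$. So the second term of $\nabla\Theta$
is $2A'\bar\delta$-Lipschitz. For fixed $t$, the map $x\mapsto Uw^j(U^Tx,t)$ is
monotone and $A$-Lipschitz, and its dependence on $t$ is $A\bar\delta$-Lipschitz.
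Hence $\Theta$ has curvature in $[-\eta',A+\eta']$, which gives (a).

(b) Take $j=d$. Since $w^d(v,0)=\nabla h(v)$, we have
$\norm{\nabla\Theta(x)-U\nabla h(U^Tx)}\le(A+A')\bar\delta\br x\le\eta'\br x$.
Substituting the definition of $h$ bounds the left side of (b) by $3\eta'\br x$.

(c) Let $j<d$, $v_0\in E_i$ and $\norm{v-v_0}\le\delta t$. Then
$w_0=\nabla h(v_0)\in E_j$, so $w_0=w^j(v_0,0)$ and $\nabla h^*(w_0)=v_0$. For
$w=w^j(v,t)$, inequality~\eqref{eq:wlip} gives
\[
\norm{v-\nabla h^*(w)}\le\delta t+\norm{w-w_0}/\eta'\le t\delta_{j+1}.
\]
So $w$ also satisfies the optimality conditions of the unconstrained maximum in every
coordinate $l>j$. Therefore $\Omega^d(v,t)=\Omega^j(v,t)$.\qed
\end{proof}

Let $\R^n=(\R^{n'})^d$ and $Uv=(v_1U_1,\dots,v_dU_d)$, where $U_1,\dots,U_d$ are
independent uniform unit vectors of $\R^{n'}$. Call $x=(x_1,\dots,x_d)$
\emph{$i$-blind} if $|\ip{U_l}{x_l}|\le\delta\norm{x_l}$ for all $l>i$. By Markov's
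inequality, a point that is independent of $(U_l)_{l>i}$ fails to be $i$-blind with
probability at most $d/(\delta^2n')$. Lemma~\ref{lem:hide} has two consequences.
\begin{itemize}
\item[(H1)] If $i\le j$, $\nabla\chi(E_i)\subset E_j$ and $x$ is $i$-blind, then
$\chi_U$ and $\chi_U^j$ have the same value and gradient at $x$.
\item[(H2)] If $\nabla\chi(E_j)\subset E_j$, $x$ is $j$-blind and $1+ta>0$, then
$\prox_{t\chi_U}(x)=\prox_{t\chi_U^j}(x)$.
\end{itemize}
The first follows from (c). For the second, every point of the subspace
$V=\R x+UE_j$ is $j$-blind, and $\nabla\chi_U^j$ preserves $V$ by (a). Thus
$\prox_{t\chi_U^j}(x)$ lies in $V$. By (H1), it also satisfies the optimality
condition for $\chi_U$.

\paragraph{The hidden instances.}
Apply Lemma~\ref{lem:hide} to $f$ with $[a,b]=[-\ell,7L/8]$. In cases (ii) and (iii),
apply it to $\phi$ with $[a,b]=[-M,7\Lambda/8]$. In case (i), apply it instead to
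$-\psi$ with $[a,b]=[-\frac1{1-M},-a_0]$, where $a_0=(1+7\Lambda/8)^{-1}$. This
defines $\psi_U$, and we set $\phi_U=\psi_U^*-\frac12\norm\cdot^2$. We use a common
$\delta\le\eta$. For small $\eta$, the pair $(f_U,\phi_U)$ has the required curvatures,
by Proposition~\ref{prop:den} in case (i).

In case (i) with $\ell=0$, we treat $f$ differently. The wells then belong to $\phi$,
and $f$ is a nonnegative quadratic that is separable over the groups delimited by the
levels. Before hiding $\psi$, rotate the coordinates within each group. This keeps the
spaces $E_{i_t}$ and makes $f(v)=\frac12\sum_l\alpha_l(v_l-\bar v_l)^2$ up to a
constant, with $0\le\alpha_l\le L$ and $\bar v\in E_{i_0}$. Take
\[
f_U(x)=\tfrac12\sum_l\alpha_l\norm{x_l-\bar v_lU_l}^2 .
\]
This least-squares term depends only on $U_1,\dots,U_{i_0}$, and we give it to the
algorithm.

\subsection{End of the proof}
Here $O(\eta)$ may depend on the instance, but not on $n'$ or $U$. Let
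$F_U=f_U+\phi_U$ and $D_U=\prox_{\phi_U}$.

\paragraph{The hidden instances remain hard.}
Put $\tilde\phi(x)=\phi(U^Tx)+\frac{7\Lambda}{16}\norm{x^\perp}^2$. We claim that
$\norm{\nabla\phi_U(x)-\nabla\tilde\phi(x)}=O(\eta)\br x$. In cases (ii) and (iii),
this is Lemma~\ref{lem:hide}(b). In case (i), let $z=x+\nabla\phi_U(x)$ and
$\tilde z=x+\nabla\tilde\phi(x)$. Then
\[
\nabla\psi_U(z)=x=U\nabla\psi(U^T\tilde z)+a_0\tilde z^\perp .
\]
Strong convexity of $\psi_U$ and Lemma~\ref{lem:hide}(b) give
$(a_0-\eta)\norm{z-\tilde z}\le\eta\br{\tilde z}$. As
$\norm{\tilde z}\le\norm x/a_0$, the claim follows.

Consequently $\norm{D_U(0)}=O(\eta)$ and
\begin{equation}\label{eq:close}
\norm{\nabla F_U(x)-\nabla\tilde F(x)}=O(\eta)\br x,
\end{equation}
where $\tilde F(x)$ is $F(U^Tx)$ plus a quadratic form in $x^\perp$ with curvature in
$[7\Lambda/8,2L]$. Both $\tilde F(x)$ and $\ip{\nabla\tilde F(x)}x$ grow
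quadratically, uniformly in $n'$ and $U$. So there is a radius $\varrho$, independent
of $n'$, $U$ and small $\eta$, outside of which $\norm{\nabla F_U}\ge\mu$ and
$F_U\ge F_U(0)$.

Inside this ball, \eqref{eq:close} is a uniform bound. If $i_t<d$, an $i_t$-blind point
of the ball has $|s_T(U^Tx)|\le\delta\varrho\le\frac12$ for small $\eta$, because $s_T$
vanishes on $E_{i_t}$. By~\eqref{eq:facts} and $\sqrt{27}<6$, we can fix $\eta$, and
then $\delta$, so that
\begin{gather}
\norm{\nabla F_U(x)}>\mu/6\quad\text{if $x$ is $i_t$-blind and }i_t<d,\label{eq:big}\\
F_U(D_U(0))-\inf F_U\le\mu T,\qquad\norm{\nabla F_U(D_U(0))}\le2\mu .\label{eq:init}
\end{gather}

\paragraph{Each counted call gains at most one level.}
Call a query \emph{counted} if it is of the kind that the theorem limits. Suppose that
the algorithm makes at most $kT/4$ counted calls and at most $N_{\rm tot}$ calls in
all.

Consider a simulated execution in which a query made after $t$ counted calls is
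answered from $\chi_U^j$ instead of $\chi_U$, where $\chi$ is the function queried. For
an uncounted call, take $j=i_t$. For a counted call, take $j=i_{t+1}$ in cases (i) and
(ii), and $j=i_t+1$ in case (iii).

In this execution, the event that a given query comes after exactly $t$ counted calls
depends only on the seed and on $U_1,\dots,U_{i_t}$. On that event, so does the query
itself. The same holds for the output. Thus, with probability at least
$1-(N_{\rm tot}+1)d/(\delta^2n')$, every query and the output are blind at their
current level. For large $n'$, this probability is at least $0.99$.

On this event, (H1) and (H2) show that all simulated answers are the true ones. By
induction the two executions coincide. By~\eqref{eq:levels} and~\eqref{eq:big}, the
output has gradient norm greater than $\mu/6$. By Fubini's theorem, some fixed $U$ has
this property with probability at least $0.99$ over the seed.

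\paragraph{Scaling.}
Replacing each function $\chi$ by $\varsigma^2\chi(\cdot/\varsigma)$ preserves
curvatures and only rescales queries and answers. It multiplies gradients by
$\varsigma$ and optimality gaps by $\varsigma^2$. Take
\[
\varsigma=6\eps/\mu,\qquad T=\lfloor\mu\Delta/(36\eps^2)\rfloor .
\]
Then $T\ge8$, because $\mu\ge m/320$ and $m\Delta\ge10^5\eps^2$. By~\eqref{eq:init},
the initial gap is at most $\Delta$ and $\norm{R(0)}\le12\eps$. The output has gradient
norm greater than $\eps$ with probability at least $0.99$. Finally
$kT/4\asymp k\mu\Delta/\eps^2$, and $k\mu$ is of order $K_D$, $K_f$ and $K_0$ in cases
(i), (ii) and (iii), respectively.\qed

\end{document}
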